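\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont,enumerate}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\p{\mathbb{P}}
\def\E{\mathbb{E}}
\def\d{\,\mathrm{d}}
\def\id{\mathds{1}}
\def\ND{\mathrm{ND}}
\def\PI{\mathrm{PI}}
\def\TI{\mathrm{TI}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}

\title{Harmonic mean p-values under pairwise dependence assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much of the null distribution of the harmonic mean of $n$ p-values is determined by their bivariate margins. If every pair of p-values is independent or negatively quadrant dependent, then the weighted harmonic mean is strictly sub-uniform, and an additive correction of its reciprocal makes it valid. We determine the worst-case correction to second order as the level $p$ tends to $0$, uniformly in $n$. For $n\ge p^{-2}$, the critical value of the reciprocal exceeds $\log n+1/p$ by asymptotically $\frac52\log^2(1/p)$ under pairwise independence, and by $\sqrt{2\log(1/p)/p}$ under pairwise negative dependence. The sharp constants are also found for smaller $n$, with transitions at $n=p^{-1}$ and $n=p^{-2}$. Under triplewise independence, the critical value is within a universal constant of the one under independence.
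\end{abstract}

\section{Preamble: Connection between merging p-values and limited independence}

The reciprocal of the harmonic mean of uniform p-values is an average of Pareto random variables with infinite mean. Its distribution depends on an $n$-dimensional copula, whereas an analyst can often justify assumptions only about two or three p-values at a time. Three lines of work on such limited information are relevant here.
\begin{enumerate}[(a)]
\item \emph{Limit theorems.} The strong law of large numbers holds under pairwise independence \citep{E81} and under pairwise negative dependence \citep{M92}, but the central limit theorem can fail \citep{J88}. This matters because the usual calibration of the harmonic mean rests on a stable limit theorem.
\item \emph{Bounds on unions.} The probability of a union can be bounded from the probabilities of pairs of events; see \citet{G66}, \citet{K68} and \citet{RN23}. One of these classical bounds turns out to match the harmonic mean exactly.
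\item \emph{Point processes.} A point process can have the first two moments of a Poisson process and still contain large clusters \citep{BS84}. Our least favourable p-values are built from such clusters, placed at many scales.
\end{enumerate}

\section{Introduction}

Let $n\ge2$, write $[n]=\{1,\dots,n\}$, and let $U_1,\dots,U_n$ be standard uniform random variables, representing p-values under the null hypothesis. Let $\Delta_n^+$ be the set of vectors of $n$ positive weights that sum to $1$. For $\mathbf w\in\Delta_n^+$ and $r<0$, put
$$
M_r^{\mathbf w}=\Big(\sum_{i=1}^n w_iU_i^r\Big)^{1/r},\qquad
S=\frac1{M_{-1}^{\mathbf w}}=\sum_{i=1}^n\frac{w_i}{U_i},\qquad
H=\sum_{i=1}^n w_i\log\frac1{w_i}.
$$
The harmonic mean test of \citet{W19} rejects when $S$ is large. Equal weights give $H=\log n$.

A random variable $P$ is \emph{strictly sub-uniform} if $\p(P\le p)>p$ for all $p\in(0,1)$. \citet{CWWZ24} showed that $M_{-1}^{\mathbf w}$ has this property under negative upper orthant dependence (NUOD), using an inequality of \citet{CS26}. They also described the required correction for independent p-values as $n\to\infty$. Both assumptions restrict the joint law of all $n$ p-values. We ask the following question.
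\begin{quote}
If only the pairs of p-values are known to be independent, or negatively dependent, is the harmonic mean still anti-conservative, and what is its correct critical value?
\end{quote}

We consider three classes of vectors $(U_1,\dots,U_n)$, with $\TI\subseteq\PI\subseteq\ND$. In $\TI$, any set of at most three components is independent. In $\PI$, any two components are independent. In $\ND$, any two components are negatively quadrant dependent \citep{L66}, that is,
\begin{equation}\label{eq:ND}
\p(U_i\le u,\,U_j\le v)\le \p(U_i\le u)\,\p(U_j\le v)\qquad\text{for all $u,v$ and $i\ne j$}.
\end{equation}
Every NUOD vector is in $\ND$. The converse fails for a standard family of tests.

\begin{example}\label{ex:corr}
Observe $d\ge4$ independent normal variables on a sample of size at least $3$, and test each of the $n=\binom d2$ Pearson correlations against a positive alternative. The centred and normalized data vectors $V_1,\dots,V_d$ are independent and uniform on a sphere. The p-value $U_{ij}$ is the normalized area of the cap around $V_i$ with $V_j$ on its boundary. These p-values are pairwise independent \citep{GM62}.

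They are not NUOD. Let $\alpha$ be the angular radius of a cap of area $\epsilon$. With probability of order $\epsilon^3$, each $V_{i+1}$, $i=1,2,3$, is within $\alpha/3$ of $-V_i$. Then $U_{12}$, $U_{23}$, $U_{34}$ and $U_{14}$ all exceed $1-\epsilon$. Under NUOD, this event would have probability at most $\epsilon^4$.
\end{example}

Our first result is that strict sub-uniformity holds throughout $\ND$ (Theorem \ref{th:sub}). Our main results concern the correction. For equal weights and a class $\mathcal D$, the worst-case critical value is
$$
t_{\mathcal D}(n,p)=\inf\Big\{t:\ \sup_{\mathcal D}\p(S\ge t)\le p\Big\}.
$$
Write $\theta=\log n/\log(1/p)$. We prove that, as $p\downarrow0$ and uniformly in $n\ge2$,
\begin{equation}\label{eq:main}
t_{\mathcal D}(n,p)=\log n+\frac1p+
\begin{cases}
(1-1/n)\log(1/p)+O(1),&\mathcal D=\TI,\\[3pt]
\big(c(\theta)+o(1)\big)\log^2(1/p),&\mathcal D=\PI,\\[3pt]
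\big(\sqrt{2(\theta\wedge1)}+o(1)\big)\sqrt{\log(1/p)/p},&\mathcal D=\ND,
\end{cases}
\end{equation}
where
\begin{equation}\label{eq:c}
c(\theta)=(\theta\wedge1)^2+\int_0^1\big(\theta\wedge(2-u)\big)\d u=
\begin{cases}
\theta+\theta^2,&0\le\theta\le1,\\
\frac52-\frac12(2-\theta)^2,&1\le\theta\le2,\\
\frac52,&\theta\ge2.
\end{cases}
\end{equation}
Under arbitrary dependence, the critical value is of order $(\log n)/p$ \citep{VW20}. Information on pairs therefore turns this product into the sum $\log n+1/p$. The next term distinguishes the three classes.

Stochastic dominance for averages of infinite-mean Pareto variables goes back to \citet{CEW25}. It has been extended by \citet{CS26}, \citet{Mo25} and \citet{CLW26}, and to background risk models by \citet{MCL26}. To our knowledge, it has not been derived from conditions on pairs alone.

For fixed $n$, pairwise conditions are known to give $\p(S\ge t)\sim1/t$; see \citet{GJW25}. The closest work on the next term is \citet{L26}. For fixed $n$, it gives the second-order term under independence and several other copulas, and a remainder $O(t^{-2}\log t)$ under bounds on the pair densities. It also contains first-order results in growing dimension. The last two lines of \eqref{eq:main} describe effects that emerge when $n$ grows with $1/p$. For the Simes test, \citet{CRW25} obtained bounds free of $n$ under a negative dependence condition on subsets of every size.

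Section \ref{sec:general} collects elementary bounds and a method for constructing p-values with prescribed pairs. Section \ref{sec:sub} proves sub-uniformity, and Section \ref{sec:threshold} proves \eqref{eq:main}. Sections \ref{sec:discrete} and \ref{sec:num} treat discrete p-values and conventional significance levels, and Section \ref{sec:conc} concludes.

\section{Some general results on pairs of p-values}\label{sec:general}

\subsection{Truncation}

Put $X_i=w_i/U_i$ and $X^*=\max_iX_i$. For $a>0$, write $S=L_a+T_a$, where
$$
L_a=\sum_{i=1}^n(X_i\wedge a),\qquad T_a=\sum_{i=1}^n(X_i-a)_+ .
$$
Since $\p(X_i>y)=1\wedge(w_i/y)$, we have, for $y,a,\delta>0$,
\begin{equation}\label{eq:tail}
\sum_{i=1}^n\p(X_i>y)\le\frac1y,\qquad
\sum_{i=1}^n\E\big[(X_i-a)_+\wedge\delta\big]\le\log\Big(1+\frac\delta a\Big).
\end{equation}
The first bound is an equality for $y\ge1$. In $\ND$, bounded increasing functions of $X_i$ and $X_j$, $i\ne j$, have non-positive covariance \citep{L66}. Monotonicity is always meant in the weak sense.

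\begin{lemma}\label{lem:trunc}
For every vector in $\ND$ and every $\mathbf w\in\Delta_n^+$, the following hold.
\begin{enumerate}[(i)]
\item $\var(L_a)\le2a$. Moreover, $\E[L_a]\ge1+H+\log a$, with equality for $a\ge1$.
\item $\p(S\le H-u)\le2e^{-u}$ for $u\ge0$.
\item $\p(S\ge H+x)\ge x^{-1}-Cx^{-2}\log x$ for $x\ge2$, where $C$ is a universal constant.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We have $\var(L_a)\le\sum_i\E[(X_i\wedge a)^2]\le\int_0^a2y\cdot y^{-1}\d y=2a$. The mean of $X_i\wedge a$ is $w_i(1+\log(a/w_i))$ if $a\ge w_i$. Otherwise it is $a$, which is at least this expression.

(ii) Apply Chebyshev's inequality to $L_a\le S$ with $a=e^{-u}$.

(iii) For $y\ge1$, Bonferroni's inequality gives $\p(X^*>y)\ge y^{-1}-y^{-2}/2$. With $a=y^{-2}$, part (i) gives $\p(L_a\le H-2\log y)\le2y^{-2}$. As $S\ge L_a+X^*-a$,
$$
\p(S\ge H+y-2\log y-1)\ge y^{-1}-\tfrac52y^{-2}.
$$
Take $y=x+3\log x$ for large $x$, and enlarge $C$ to cover the remaining $x$.
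\end{proof}

The truncation argument for the St.~Petersburg game \citep[Section X.4]{F68} now gives a valid test at every level.

\begin{proposition}\label{prop:valid}
For every vector in $\ND$, every $\mathbf w\in\Delta_n^+$ and every $p\in(0,1)$,
$$
\p\Big(S\ge H+\frac4p\Big)\le\p\Big(S\ge H+\frac{2\sqrt2}{p}+\log\frac ep\Big)\le p .
$$
\end{proposition}
\begin{proof}
Let $x=1/p$ and $b=\sqrt{8x^2-4x}\le2\sqrt2x-1/\sqrt2$. We have $\p(S\ne L_{2x})\le p/2$, and Cantelli's inequality gives $\p(L_{2x}\ge\E[L_{2x}]+b)\le4x/(4x+b^2)=p/2$. Since $\log2<1/\sqrt2$,
$$
\E[L_{2x}]+b\le H+1+\log x+2\sqrt2x\le H+4x.\qedhere
$$
\end{proof}

\subsection{Constructing p-values with prescribed pairs}\label{sec:config}

We construct the small values among $nU_1,\dots,nU_n$ first, and fill in the others afterwards. A \emph{configuration} $\Xi$ on a bounded set $E\subseteq(0,\infty)$ is a finite random list of points $s_1,\dots,s_N\in E$. Its \emph{score} is $\sigma(\Xi)=\sum_k1/s_k$. Its densities $\rho_1$ and $\rho_2$ are defined by
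$$
\E\sum_kf(s_k)=\int_Ef\rho_1,\qquad \E\sum_{k\ne l}g(s_k,s_l)=\int_{E^2}g\rho_2,\qquad f,g\ge0.
$$
We call $\Xi$ \emph{neutral} if $\rho_1=1$ and $\rho_2=1$. Both densities are linear under mixtures. For the union of independent configurations on disjoint sets $E$ and $E'$, we have $\rho_2(s,s')=\rho_1(s)\rho_1(s')$ on $E\times E'$.

Let $|E|>0$ be the Lebesgue measure of $E$. A random number $N$ of independent uniform points in $E$ has $\rho_1=\E[N]/|E|$ and $\rho_2=\E[N(N-1)]/|E|^2$. The \emph{rounding} of $v\ge0$ is the random variable $N\in\{\lfloor v\rfloor,\lceil v\rceil\}$ with mean $v$; it satisfies $\E[N(N-1)]\le v^2$. We use three configurations with $\rho_1=1$.
\begin{enumerate}[(a)]
\item The \emph{even} configuration takes $N$ to be the rounding of $|E|$. Here $\var(N)=|E|(1-|E|)$ if $|E|\le1$, and $\var(N)\le1/4$ always. Hence
\begin{equation}\label{eq:deficit}
\rho_2=1-d(E),\qquad d(E)=\frac{|E|-\var(N)}{|E|^2}\ge\frac1{2(1+|E|)}.
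\end{equation}
\item For an integer $K\ge|E|+1$, the \emph{$K$-burst} takes $N=K$ with probability $|E|/K$, and $N=0$ otherwise. Here $\rho_2=(K-1)/|E|\ge1$.
\item A suitable mixture of (a) and (b), with $K=\lceil|E|\rceil+1$, is neutral and has at most $|E|+2$ points. We call it the \emph{filler} on $E$. This is the device of \citet{BS84}.
\end{enumerate}
We also record that the score of $K$ independent uniform points in $J=(\alpha,\beta)$ has
\begin{equation}\label{eq:score}
\text{mean }\ \frac K{|J|}\log\frac\beta\alpha\qquad\text{and variance at most }\ \frac K{\alpha|J|}.
\end{equation}

\begin{lemma}\label{lem:embed}
Let $x\ge5$, and let $R\le(n/2)\wedge x^3$ be a positive integer. Let $\Xi$ be a configuration on $(0,R)$ with at most $n\wedge x^3$ points and $\rho_1=1$, such that
\begin{equation}\label{eq:rect}
\int_0^s\!\!\int_0^{s'}(\rho_2-1)\le0\qquad\text{for all }s,s'\le R.
\end{equation}
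Suppose that $\p(\sigma(\Xi)\ge x)\ge x^{-1}+\gamma x^{-2}$ for some $\gamma\in[0,x]$. Then there is a vector in $\ND$ such that, for equal weights,
$$
\p(S\ge\log n+x-6\log x)\ge\frac1x+\frac{(1-R/n)\gamma-1}{x^2}.
$$
If $\Xi$ is neutral, then the vector can be taken in $\PI$.
\end{lemma}
\begin{proof}
Let $\Xi'$ equal $\Xi$ with probability $1-R/n$, and otherwise consist of $R$ independent uniform points in $(0,R)$. Its densities are
$$
\rho_1'=1,\qquad \rho_2'=1-1/n+(1-R/n)(\rho_2-1).
$$
If $\Xi'$ has $N$ points, add $n-N$ independent uniform points in $(R,n)$. List all $n$ points in uniformly random order as $V_1,\dots,V_n$, and put $U_i=V_i/n$.

For $s,s'\le R$ and $i\ne j$, we have $\p(V_i\le s)=s/n$ and
$$
\cov\big(\id_{\{V_i\le s\}},\id_{\{V_j\le s'\}}\big)=\frac{1-R/n}{n(n-1)}\int_0^s\!\!\int_0^{s'}(\rho_2-1).
$$
Given $\Xi'$ and the order, the $V_i$ are independent. For $s\in(R,n)$, the conditional probability of $V_i\le s$ is $v+(1-v)\id_{\{V_i\le R\}}$, where $v=(s-R)/(n-R)$. It follows that $U_i$ is uniform, and that the covariance at any $(s,s')$ is a non-negative multiple of the covariance at $(s\wedge R,s'\wedge R)$. This proves both assertions on dependence.

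Write $S=\sigma(\Xi')+W$. We claim that
$$
\p(W<\log n-6\log x\mid\Xi')\le x^{-2}.
$$
This is trivial if $n\le x^6$. Otherwise, given $\Xi'$, the variable $W$ is a sum of independent positive terms whose second moments add up to at most $1/R\le1$. Its conditional mean is
$$
\mu=\frac{n-N}{n-R}\log\frac nR\ge(1-n^{-1/2})(\log n-3\log x)\ge\log n-3\log x-1.
$$
From $e^{-y}\le1-y+y^2/2$ for $y\ge 0$, we get $\E[e^{-W}\mid\Xi']\le e^{-\mu+1/2}$. By Markov's inequality, the probability in the claim is at most $e^{3/2}x^{-3}\le x^{-2}$.

Finally, one of $R$ independent uniform points in $(0,R)$ falls below $1/x$ with probability at least $x^{-1}-x^{-2}/2$. Thus $\p(\sigma(\Xi')\ge x)\ge x^{-1}+((1-R/n)\gamma-1/4)x^{-2}$. Multiplying this bound by $1-x^{-2}$ reduces it by at most $2x^{-3}\le\frac25x^{-2}$.
\end{proof}

\section{Sub-uniformity under pairwise negative dependence}\label{sec:sub}

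The next lemma is a special case of the bound of \citet{G66} and \citet{K68}. We include the proof because we need the case of equality.

\begin{lemma}\label{lem:union}
Let $A_1,\dots,A_n$ be events with probabilities $p_i<1$ such that $\p(A_i\cap A_j)\le p_ip_j$ for $i\ne j$. Put $A=\bigcup_iA_i$, $\lambda=\sum_ip_i/(1-p_i)$ and $Z=\sum_i\id_{A_i}/(1-p_i)$. Then $\p(A)\ge\lambda/(1+\lambda)$, and equality implies $Z=(1+\lambda)\id_A$ a.s.
\end{lemma}
\begin{proof}
We may assume $\lambda>0$. We have $\E[Z]=\lambda$ and $\var(Z)\le\lambda$. The Cauchy--Schwarz inequality gives $\lambda^2\le\p(A)\E[Z^2]\le\p(A)(\lambda+\lambda^2)$. In the case of equality, $Z$ is a.s.\ constant on $A$, and the constant is $\lambda/\p(A)=1+\lambda$.
\end{proof}

In words, the odds of the union are at least the sum of the odds. Since $1/U_i-1$ is itself an odds transform, the lemma fits the harmonic mean with no loss. The first step below, which bounds a sum by its largest term, follows \citet{CS26}.

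\begin{theorem}\label{th:sub}
Let $r\le-1$ and $\mathbf w\in\Delta_n^+$. For every vector in $\ND$, the mean $M_r^{\mathbf w}$ is strictly sub-uniform.
\end{theorem}
\begin{proof}
As $M_r^{\mathbf w}\le M_{-1}^{\mathbf w}$, we may take $r=-1$. Fix $p\in(0,1)$, and put $\lambda=p/(1-p)$, $\lambda_i=w_i\lambda$ and $p_i=\lambda_i/(1+\lambda_i)$. Then $M_{-1}^{\mathbf w}\le p$ if and only if
$$
Y:=\sum_{i=1}^n\lambda_i\Big(\frac1{U_i}-1\Big)\ge1 .
$$
On $A_i=\{U_i\le p_i\}$, the $i$th term alone is at least $1$. Since $p_i/(1-p_i)=\lambda_i$, Lemma \ref{lem:union} gives
$$
\p(Y\ge1)\ge\p(A)\ge\frac\lambda{1+\lambda}=p .
$$

Suppose that $\p(Y\ge1)=p$. Then $Y<1$ a.s.\ on $A^c$, and $Z=(1+\lambda)\id_A$ a.s. If $A_i$ occurs alone, then $Z=1+\lambda_i<1+\lambda$, so this has probability zero. Therefore $p_i\le\sum_{j\ne i}\p(A_i\cap A_j)\le p_i\sum_{j\ne i}p_j$. This means that $1+p_i\le\sum_jp_j$ for every $i$, and hence
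\begin{equation}\label{eq:sum1}
\sum_{i=1}^n\frac{p_i}{1+p_i}\ge1 .
\end{equation}
Next, $\id_{A^c}/\p(A^c)=1+\lambda-Z$ a.s. For $u\in[p_i,1]$, condition \eqref{eq:ND} yields
$$
\p(U_i\le u\mid A^c)=\E\big[(1+\lambda-Z)\id_{\{U_i\le u\}}\big]
\ge(1+\lambda)u-\lambda_i-(\lambda-\lambda_i)u=\frac{u-p_i}{1-p_i}.
$$
Thus $\E[U_i\mid A^c]\le(1+p_i)/2$. By Jensen's inequality and \eqref{eq:sum1},
$$
\E[Y\mid A^c]\ge\sum_{i=1}^n\lambda_i\frac{1-p_i}{1+p_i}=\sum_{i=1}^n\frac{p_i}{1+p_i}\ge1,
$$
which contradicts $Y<1$ on $A^c$.
\end{proof}

\begin{remark}
The argument also applies to risk aggregation. Consider losses $\xi_i=g_i(1/U_i-1)$, where $g_i$ is positive and continuous on $(0,\infty)$ and $g_i(y)/y$ is increasing. This covers Pareto losses supported on $(0,\infty)$ with any tail indices in $(0,1]$. Let $v_i=g_i(1/p-1)$ be the Value-at-Risk of $\xi_i$ at level $1-p$, and choose $w_i=v_i/\sum_jv_j$. On $A_i$, we have $\xi_i\ge\sum_jv_j$. Hence $\p(\sum_i\xi_i\ge\sum_iv_i)\ge p$ for all $p\in(0,1)$. Pairwise negative dependence therefore makes Value-at-Risk superadditive at every level for these losses, which is the property studied by \citet{CLW26}.
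\end{remark}

\section{Thresholds under pairwise and triplewise assumptions}\label{sec:threshold}

We estimate tail probabilities first and invert them at the end of the section. Until then, $x\to\infty$, $\ell=\log x$ and $\theta=(\log n)/\ell$. All terms $O(\cdot)$ and $o(\cdot)$ are uniform in $n$, in the weights and in the dependence structure. Within proofs, they may depend on a fixed $\epsilon\in(0,1/10)$. Replacing $x$ by $x+O(\ell)$ changes the right-hand sides in Theorems \ref{th:ND} and \ref{th:PI} only within their error terms, so the shift in Lemma \ref{lem:embed} is harmless.

\subsection{Pairwise negative dependence}

The upper bound comes from dominating the indicator of $\{T_a\ge x\}$ by a sum of functions of one or two variables.

\begin{lemma}\label{lem:cert}
Let $0<a\le D<x$ and $\Gamma(\delta)=1+\log(1+\delta/a)$. For every vector in $\ND$ and every $\mathbf w\in\Delta_n^+$,
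$$
\p(T_a\ge x)\le\frac1x+\frac1{x-D}\Big(\frac D{2x}+\frac{\Gamma(D)}D\Big)+\frac{2\Gamma(x)^2}{x^2}.
$$
\end{lemma}
\begin{proof}
For $z,s\ge0$, put $\bar z=z\wedge x$, $\delta(z)=D\vee(x-\bar z)$, and
$$
\phi(z)=\frac{\bar z}x\Big(1-\frac{x-\bar z}{\delta(z)}\Big)=\frac{\bar z}x\Big(1-\frac{x-\bar z}{D}\Big)_+,\qquad
h_s(z)=\frac{\bar z}{x\,(\delta(z)\vee s)} .
$$
Both functions are increasing in $z$. Hence
$$
F(z_1,\dots,z_n)=\sum_i\phi(z_i)+\sum_{i\ne j}\int_0^\infty h_s(z_i)\id_{\{z_j>s\}}\d s
$$
is non-negative and increasing in each argument. If $\sum_iz_i=x$, then $z_j\le\delta(z_i)$ for $j\ne i$, and so
$$
F=\sum_i\frac{z_i}x\Big(1-\frac{x-z_i}{\delta(z_i)}+\sum_{j\ne i}\frac{z_j}{\delta(z_i)}\Big)=1 .
$$
With $Z_i=(X_i-a)_+$, it follows that $\p(T_a\ge x)\le\E[F(Z_1,\dots,Z_n)]$.

By \eqref{eq:tail}, every bounded continuous increasing $f$ with $f(0)=0$ satisfies
$$
\sum_i\E[f(Z_i)]\le\int_0^\infty \frac{f(z)}{(z+a)^{2}}\d z.
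$$
For $f=\phi$, the right-hand side is at most $1/x+D/(2x(x-D))$.

For the double sum, negative dependence gives $\E[h_s(Z_i)\id_{\{Z_j>s\}}]\le\E[h_s(Z_i)]\,\p(Z_j>s)$. Its expectation is therefore at most
$$
\int_0^\infty\!\!\int_0^\infty\frac{h_s(z)}{(z+a)^2(s+a)}\d s\d z
\le\int_0^\infty\frac{\bar z}x\,\frac{\Gamma(\delta(z))}{\delta(z)}\,\frac{\mathrm dz}{(z+a)^2}.
$$
The range $z\ge x-D$ contributes at most $\Gamma(D)/(D(x-D))$. The rest is at most
$$
\frac{\Gamma(x)}x\int_0^{x-D}\frac{\mathrm dz}{(z+a)(x-z)}
\le\frac{\Gamma(x)}{x^2}\Big(\log\Big(1+\frac xa\Big)+\log\frac xD\Big)\le\frac{2\Gamma(x)^2}{x^2}.\qedhere
$$
\end{proof}

\begin{theorem}\label{th:ND}
For every vector in $\ND$ and every $\mathbf w\in\Delta_n^+$,
\begin{equation}\label{eq:NDupper}
\p(S\ge H+x)\le\frac1x+\frac{\sqrt{2\log(n\wedge x)}+O(1)}{x^{3/2}} .
\end{equation}
For equal weights,
$$
\sup_{\ND}\p(S\ge\log n+x)=\frac1x+\Big(\sqrt{2(\theta\wedge1)}+o(1)\Big)\frac{\sqrt\ell}{x^{3/2}} .
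$$
\end{theorem}
\begin{proof}
Put $m=n\wedge x$.

\underline{Upper bound.} Take $a=\sqrt x/m$. If $n\le x$, then $L_a\le na=\sqrt x$. If $n>x$, then $\E[L_a]\le\E[L_1]=1+H$, and Lemma \ref{lem:trunc} (i) gives $\p(L_a>1+H+\sqrt x)\le2x^{-3/2}$. In both cases,
$$
\p(S\ge H+x+\sqrt x+1)\le\p(T_a\ge x)+2x^{-3/2}.
$$
Apply Lemma \ref{lem:cert} with $D=\sqrt{2x\mu}$, where $\mu=1+\log m$. We have $\Gamma(x)=O(\ell)$ and $\Gamma(D)\le\mu+\sqrt{2\mu}$, so
$$
\frac D{2x}+\frac{\Gamma(D)}D\le\frac{\sqrt{2\mu}+1}{\sqrt x}.
$$
Thus $\p(T_a\ge x)$ is bounded by the right-hand side of \eqref{eq:NDupper}. Replacing $x$ by $x-\sqrt x-1$ proves \eqref{eq:NDupper}.

\underline{Lower bound.} The construction removes moderate terms from $S$ when the largest term already exceeds $x$, and adds them when it falls just short. If $m<x^{3\epsilon}$, then Lemma \ref{lem:trunc} (iii) gives the asserted coefficient up to $\sqrt{6\epsilon}$. Assume $m\ge x^{3\epsilon}$, and define
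$$
J=\big(x^{\epsilon-1/2},\,mx^{-\epsilon-1/2}\big),\qquad
\Lambda=\log m-2\epsilon\ell\in[\epsilon\ell,\ell],\qquad
D=\sqrt{\frac{2x\Lambda}{1+2\epsilon}} .
$$
Let $q=1/(x-D)$, $B=(0,q)$ and $R=\lceil mx^{-\epsilon-1/2}\rceil$. For large $x$, the intervals $B$ and $J$ are disjoint subsets of $(0,R)$. On $B$, put $\kappa(s)=\tau(x-1/s)_+$, where the constant $\tau$ is chosen so that $\int_B\kappa=q$. Since
$$
\int_B(x-1/s)_+\d s=\int_0^D\frac{\delta}{(x-\delta)^2}\d\delta\sim\frac{D^2}{2x^2},
$$
we have $\tau\sim2x/D^2=(1+2\epsilon)/\Lambda$.

Define $\Xi$ as follows. With probability $q$, place one uniform point $s$ in $B$ and $N$ independent uniform points in $J$, where $N$ is the rounding of $\kappa(s)|J|$. Otherwise, leave $B$ empty and use the even configuration on $J$. Add an independent filler on the rest of $(0,R)$. Since $\tau D=o(\sqrt x)$, both $R$ and the number of points are $O(1+mx^{-\epsilon})=o(m)$.

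The choice of $\tau$ gives $\rho_1=1$. The function $\rho_2-1$ equals $-1$ on $B^2$. It equals $\kappa(s)-1$ at $(s,s')$ and at $(s',s)$ for $s\in B$ and $s'\in J$. On $J^2$, by \eqref{eq:deficit},
$$
\rho_2-1\le\int_B\kappa^2-d(J)\le\tau Dq-\frac1{2(1+x^{1/2-\epsilon})}<0
$$
for large $x$, because $\tau Dq=o(x^{-1/2})$. Elsewhere $\rho_2=1$. As $\kappa$ is increasing with average $1$ on $B$, we have $\int_0^s(\kappa-1)\le0$ for $s\le q$. Hence \eqref{eq:rect} holds.

A point $s\le1/x$ occurs with probability $1/x$, and then $\sigma(\Xi)\ge x$. A point $s$ with $\delta=x-1/s\in[\sqrt x,D]$ occurs with probability $(1+o(1))D/x^2$. In that case $\kappa(s)|J|\ge\tau x^\epsilon\to\infty$, so $N/|J|\sim\tau\delta$. By \eqref{eq:score}, the score of the points in $J$ has conditional mean $(1+2\epsilon+o(1))\delta$ and conditional variance $O(\tau\delta x^{1/2-\epsilon})=o(\delta^2)$. It exceeds $\delta$ with probability $1-o(1)$, and therefore
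$$
\p(\sigma(\Xi)\ge x)\ge\frac1x+(1-o(1))\frac D{x^2}.
$$
Here $D\ge(\sqrt{2(\theta\wedge1)}-C\sqrt\epsilon)\sqrt{x\ell}$ for a universal constant $C$. Apply Lemma \ref{lem:embed}, let $x\to\infty$, and then let $\epsilon\downarrow0$.
\end{proof}

Together with Lemma \ref{lem:trunc} (iii), the bound \eqref{eq:NDupper} shows that $\p(S\ge H+1/p)/p\to1$ as $p\downarrow0$. The convergence is uniform over all $n$, all weights and all vectors in $\ND$.

\subsection{Pairwise independence}

Under pairwise independence, conditioning on one p-value does not change the marginal laws of the others, so the preceding construction is unavailable. Two mechanisms remain. Many moderate terms may together reach $x$, which gives the first term of $c(\theta)$ in \eqref{eq:c}. Alternatively, one term may fall short of $x$ by $x^u$, and a rare cluster of smaller terms may fill the gap. This gives the integral in \eqref{eq:c}.

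\begin{theorem}\label{th:PI}
For equal weights,
$$
\sup_{\PI}\p(S\ge\log n+x)=\frac1x+\big(c(\theta)+o(1)\big)\frac{\ell^2}{x^2}.
$$
\end{theorem}
\begin{proof}
\underline{Upper bound.} Put $\delta_*=\ell^{3/2}$ and
$$
a(\delta)=\frac{\delta^2}{x^2}\vee\frac{\epsilon\delta}n,\qquad
G=\big\{L_{a(\delta)}\le\log n+\epsilon\delta\ \text{ for all }\delta\in[\delta_*,x]\big\}.
$$
We first show that $\p(G^c)=O(\ell/x^2)$. The bound $L_{\epsilon\delta/n}\le\epsilon\delta$ always holds, so only the level $\delta^2/x^2$ matters. There are $O(\ell)$ numbers $\delta_k=2^{-k}x\ge\delta_*$, $k\ge0$, and the intervals $(\delta_k/2,\delta_k]$ cover $[\delta_*,x]$. Since $\E[L_a]\le1+\log n$ for $a\le1$, Lemma \ref{lem:trunc} (i) gives, for large $x$,
$$
\p\big(L_{\delta_k^2/x^2}>\log n+\epsilon\delta_k/2\big)\le\frac{2\delta_k^2/x^2}{(\epsilon\delta_k/4)^2}=\frac{32}{\epsilon^2x^2}.
$$
As $L_a$ increases with $a$, summing over $k$ proves the claim. We also have $\p(X^*>x-\delta_*)\le1/x+O(\ell^{3/2}/x^2)$. It remains to bound the probability of
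$$
Q=G\cap\{S\ge\log n+x\}\cap\{X^*\le x-\delta_*\}.
$$

On $Q$, we have $T_{a(\delta)}\ge x-\epsilon\delta$ for all $\delta\in[\delta_*,x]$. Use this with $\delta=x$ and with $\delta=D_i:=x-X_i$ to get
$$
\sum_iX_i\id_{\{X_i>a(x)\}}\ge(1-\epsilon)x,\qquad
\sum_{j\ne i}(X_j-a(D_i))_+\ge(1-\epsilon)D_i\quad(i\in[n]).
$$
The second inequality stays true when each summand is capped at $D_i$. Consequently,
$$
(1-\epsilon)^2\id_Q\le\sum_i\id_{\{a(x)<X_i\le x-\delta_*\}}\frac{X_i}{xD_i}\sum_{j\ne i}\big((X_j-a(D_i))_+\wedge D_i\big).
$$
Each term involves only two p-values. The densities of the $X_i$ add up to $y^{-2}$ for $y\ge a(x)\ge1$. Pairwise independence and \eqref{eq:tail} give
$$
(1-\epsilon)^2\p(Q)\le\int_{a(x)}^{x-\delta_*}\frac{g(x-y)}{xy(x-y)}\d y
=\frac1{x^2}\int_{a(x)}^{x-\delta_*}\Big(\frac1y+\frac1{x-y}\Big)g(x-y)\d y,
$$
where $g(\delta)=\log(1+\delta/a(\delta))=\log\big(n\wedge(x^2/\delta)\big)+O(1)$ for $\delta\in[1,x]$.

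For $y\le x/2$, both $g(x-y)$ and $\log(x/a(x))$ equal $(\theta\wedge1)\ell+O(1)$. For $y>x/2$, we have $g(x-y)=O(\ell)$. Hence the term $1/y$ contributes at most $(\theta\wedge1)^2\ell^2+O(\ell)$ to the last integral. The term $1/(x-y)$ contributes at most
$$
\int_1^x\frac{g(\delta)}\delta\d\delta=\ell^2\int_0^1\big(\theta\wedge(2-u)\big)\d u+O(\ell).
$$
Thus $(1-\epsilon)^2\p(Q)\le(c(\theta)\ell^2+O(\ell))/x^2$. Since $\epsilon$ is arbitrary, the upper bound follows.

\underline{Lower bound.} If $n<x^{3\epsilon}$, then $c(\theta)\le4\epsilon$ and we use Lemma \ref{lem:trunc} (iii). Assume $n\ge x^{3\epsilon}$. We construct a neutral configuration in three steps.

\emph{Step 1: clusters.} Let $I=[x^\epsilon,x^{1-\epsilon}]$. For $\delta\in I\cup\{x\}$, put $m_\delta=n\wedge(x^2/\delta)\ge x^{3\epsilon}$ and
$$
J_\delta=\Big(\frac{x^\epsilon}\delta,\frac{x^{-\epsilon}m_\delta}\delta\Big),\qquad
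\Lambda_\delta=\log m_\delta-2\epsilon\ell\in[\epsilon\ell,2\ell],\qquad
K_\delta=\Big\lceil\frac{(1+\epsilon)\delta|J_\delta|}{\Lambda_\delta}\Big\rceil .
$$
Since $\delta|J_\delta|\ge x^{2\epsilon}-x^\epsilon$, we have, uniformly in $\delta$,
\begin{equation}\label{eq:K}
K_\delta\to\infty,\qquad \frac{K_\delta}{|J_\delta|}\sim\frac{(1+\epsilon)\delta}{\Lambda_\delta}\to\infty .
\end{equation}
In particular, $|J_\delta|+1\le K_\delta\le\delta|J_\delta|\le x^{-\epsilon}m_\delta$ for large $x$. By \eqref{eq:score}, the score of $K_\delta$ independent uniform points in $J_\delta$ has mean at least $(1+\epsilon)\delta$ and variance at most $\delta^2x^{-\epsilon}$. It exceeds $\delta$ with probability $1-o(1)$.

Let $\beta=2/x$, $R=\lceil x^{-\epsilon}(n\wedge x^2)\rceil$, $B=(0,\beta)$ and $E=(\beta,R)$. For large $x$, every $J_\delta$ is contained in $E$. We define three kinds of configurations on $E$, all with $\rho_1=1$.
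\begin{itemize}
\item For $\delta\in I$, let $\Pi_\delta^+$ be the $K_\delta$-burst on $J_\delta$, with an independent filler on $E\setminus J_\delta$. It has $\rho_2=1+e_\delta\id_{J_\delta^2}$, where $0\le e_\delta\le\delta$.
\item For $\delta\in I$, let $\Pi_\delta^-$ be the even configuration on $J_\delta$, with an independent filler on $E\setminus J_\delta$. It has $\rho_2=1-d_\delta\id_{J_\delta^2}$, where $1/d_\delta\le2(1+x^{2-\epsilon}/\delta^2)$ by \eqref{eq:deficit}.
\item Let $\Pi_0$ consist of $N$ independent uniform points in $J_x$, with an independent filler on $E\setminus J_x$. Here $N=K_x$ with probability $\pi=|J_x|^2/(K_x(K_x-1))$, $N=1$ with probability $|J_x|-K_x\pi$, and $N=0$ otherwise. These are probabilities because $|J_x|\le x^{-\epsilon}$, and $\Pi_0$ is neutral.
\end{itemize}

\emph{Step 2: cancelling the excess pairs.} Place $0$, $1$ or $2$ independent uniform points in $B$, with probabilities $1-\beta+\beta^2/2$, $\beta-\beta^2$ and $\beta^2/2$. This configuration is neutral on $B$. On the event that it has exactly one point $s$, the gap $\delta=x-1/s$ has sub-probability density
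$$
f(\delta)=\frac{1-\beta}{(x-\delta)^2}\sim\frac1{x^2},\qquad\delta\in I .
$$
If there is exactly one point and its gap $\delta$ is in $I$, use $\Pi_\delta^+$ on $E$. On part of the event that $B$ is empty, use $\Pi_\delta^-$, with $\delta$ drawn from the sub-probability density $f(\delta)e_\delta/d_\delta$ on $I$. This is possible because $B$ is empty with probability $1-o(1)$, while
$$
\int_If(\delta)\frac{e_\delta}{d_\delta}\d\delta\le\frac4{x^2}\int_I\Big(\delta+\frac{x^{2-\epsilon}}\delta\Big)\d\delta\le2x^{-2\epsilon}+4\ell x^{-\epsilon}=o(1).
$$
In all remaining cases, use $\Pi_0$. Call the resulting configuration $\Xi$.

Given the points in $B$, the configuration on $E$ has $\rho_1=1$. Hence $\Xi$ has $\rho_1=1$ everywhere and $\rho_2=1$ on $B\times E$. On $E^2$, the excess from $\Pi_\delta^+$ and the deficit from $\Pi_\delta^-$ cancel for each $\delta$. Thus $\Xi$ is neutral. It has at most $2R+4=o(n\wedge x^2)$ points.

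\emph{Step 3: the score.} Each of the following three disjoint events implies $\sigma(\Xi)\ge x$.

First, $B$ may contain a point below $1/x$. By neutrality and Bonferroni's inequality, this has probability at least $x^{-1}-x^{-2}/2$.

Second, some $\Pi_\delta^+$ may be used, with $K_\delta$ points in $J_\delta$ whose score exceeds $\delta$. By \eqref{eq:K}, this has probability
$$
(1+o(1))\int_If(\delta)\frac{|J_\delta|}{K_\delta}\d\delta
=\frac{1+o(1)}{1+\epsilon}\,\frac{\ell^2}{x^2}\int_\epsilon^{1-\epsilon}\big((\theta\wedge(2-u))-2\epsilon\big)\d u .
$$

Third, $B$ may be empty and $\Pi_0$ may be used, with $K_x$ points in $J_x$ whose score exceeds $x$. This has probability
$$
(1+o(1))\pi=\frac{1+o(1)}{(1+\epsilon)^2}\,\frac{\ell^2}{x^2}\big((\theta\wedge1)-2\epsilon\big)^2 .
$$
As $\epsilon\downarrow0$, the sum of the two coefficients of $\ell^2/x^2$ tends to $c(\theta)$, uniformly in $\theta\ge3\epsilon$. Lemma \ref{lem:embed} completes the proof.
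\end{proof}

\subsection{Triplewise independence}

Under triplewise independence, the other p-values remain pairwise independent after conditioning on one of them. This allows us to apply the previous results conditionally. For independent p-values and fixed $n$, the expansion below is Theorem 4.2 of \citet{L26}.

\begin{theorem}\label{th:TI}
For equal weights and every vector in $\TI$,
$$
\p(S\ge\log n+x)=\frac1x+\Big(1-\frac1n\Big)\frac\ell{x^2}+O\Big(\frac1{x^2}\Big).
$$
\end{theorem}
\begin{proof}
Let $\nu=1-1/n$ and $Q=\{S\ge\log n+x\}$. Write $S=X_i+\nu S'$, where $S'$ is the equally weighted statistic of the other $n-1$ p-values. For almost every value of $X_i$, those p-values are conditionally uniform and pairwise independent. By Theorem \ref{th:PI} and Lemma \ref{lem:trunc},
$$
\p\big(S'\ge\log(n-1)+u\mid X_i\big)=
\begin{cases}
u^{-1}+O(u^{-2}\log^2u),&u\ge2,\\
1+O(e^u),&u\le2.
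\end{cases}
$$
For $n=2$, this is immediate. Since $0\le\log n-\nu\log(n-1)\le\log2$, it follows that
$$
\p(Q\mid X_i=x-\delta)=\id_{\{\delta\le1\}}+\frac\nu\delta\id_{\{\delta>1\}}+O\big((1+|\delta|)^{-3/2}\big).
$$
Integrating against $(x-\delta)^{-2}$ over $\delta<x/2$ gives
$$
\sum_i\p(Q,\,X_i>x/2)=\frac1x+\frac{\nu\ell}{x^2}+O(x^{-2}).
$$
This sum differs from $\p(Q,\,X^*>x/2)$ by at most $\sum_{i<j}\p(X_i\wedge X_j>x/2)\le2x^{-2}$.

It remains to show that $\p(Q,\,X^*\le x/2)=O(x^{-2})$. Outside an event of probability $O(x^{-2})$, we have $L_1\le\log n+x/4$, and at most one $X_i$ exceeds $x/20$. Put $Z_i=(X_i-1)_+\wedge x$. If, in addition, $Q$ occurs and $X^*\le x/2$, then the $Z_i$ other than the largest sum to at least $x/4$, and each is at most $x/20$. Hence
$$
\sum_{i,j,k\text{ distinct}}Z_iZ_jZ_k\ge\frac x4\cdot\frac x5\cdot\frac{3x}{20}.
$$
By triplewise independence and \eqref{eq:tail}, the left-hand side has mean at most $\log^3(1+x)$. Markov's inequality bounds the probability of this event by $O(\ell^3/x^3)$.
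\end{proof}

We can now pass to critical values. We also obtain the largest type-I error rate of a test that is calibrated as if the p-values were independent.

\begin{corollary}\label{cor:main}
Let the weights be equal, and let $\theta=\log n/\log(1/p)$. As $p\downarrow0$, the expansions \eqref{eq:main} hold uniformly in $n\ge2$. Moreover, if $t_0$ is the exact level-$p$ critical value under independence, then, uniformly in $n$,
$$
\sup_{\mathcal D}\p(S\ge t_0)=p+
\begin{cases}
O(p^2),&\mathcal D=\TI,\\
\big(c(\theta)+o(1)\big)\,p^2\log^2(1/p),&\mathcal D=\PI,\\
\big(\sqrt{2(\theta\wedge1)}+o(1)\big)\,p^{3/2}\sqrt{\log(1/p)},&\mathcal D=\ND.
\end{cases}
$$
\end{corollary}
\begin{proof}
For $\PI$, let $g=\log^2(1/p)$ and $f=c(\theta)g$. For $\ND$, let $g=\sqrt{\log(1/p)/p}$ and $f=\sqrt{2(\theta\wedge1)}\,g$. Both coefficients are continuous in $\theta$ and constant for $\theta\ge2$, and $pg\to0$. For $v=O(g)$, Theorems \ref{th:ND} and \ref{th:PI} with $x=1/p+v$ therefore give
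$$
\sup_{\mathcal D}\p(S\ge\log n+1/p+v)=p+p^2\big(f-v+o(g)\big).
$$
Taking $v=f\pm\epsilon g$ proves the last two lines of \eqref{eq:main}.

By Theorem \ref{th:TI}, the same formula holds for each vector in $\TI$, with $g=\log(1/p)$, $f=(1-1/n)g$, and $O(1)$ in place of $o(g)$. Taking $v=f\pm C$ for a large constant $C$ shows that both $t_{\TI}(n,p)$ and $t_0$ satisfy the first line of \eqref{eq:main}. The error rates follow by substituting $v=t_0-\log n-1/p$.
\end{proof}

\section{Discrete p-values}\label{sec:discrete}

Now let each $U_i$ be uniform on $\{1/m,\dots,m/m\}$. Under NUOD and for equal weights, \citet[Theorem 3]{CWWZ24} bounded $\p(M^{\mathbf w}_{-1}\le p)$ below by $p$ minus an error term, which is asymptotic to $(n-(n-1)p)^2/m$ as $m\to\infty$. Lemma \ref{lem:union} gives an error linear in $n$, for all weights and under the pairwise assumption.

\begin{proposition}\label{prop:discrete}
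Suppose that the discrete uniform variables $U_1,\dots,U_n$ satisfy \eqref{eq:ND}. For $r\le-1$, $\mathbf w\in\Delta_n^+$ and $p\in(0,1)$,
$$
\p(M_r^{\mathbf w}\le p)\ge p-\frac nm .
$$
For each $n$, the numerator $n$ cannot be replaced by a smaller constant, even under independence.
\end{proposition}
\begin{proof}
Take $p_i$ and $A_i=\{U_i\le p_i\}$ as in the proof of Theorem \ref{th:sub}. Now $p_i-1/m\le\p(A_i)\le p_i$. As a function of $(p_1,\dots,p_n)\in[0,1)^n$, the bound $\lambda/(1+\lambda)$ of Lemma \ref{lem:union} has partial derivatives $((1-p_i)(1+\lambda))^{-2}\le1$. The bound therefore decreases from $p$ by at most $n/m$.

For optimality, take independent p-values, equal weights, $r=-1$ and $p=bn/m$, with $n$ and $b\in(0,1)$ fixed. The event $M_{-1}^{\mathbf w}\le p$ means that $\sum_i1/U_i\ge m/b$. Each term is at most $m$, so two p-values must be $O(1/m)$. The event thus has probability $O(m^{-2})$ as $m\to\infty$, which forces the numerator to be at least $bn$. Let $b\uparrow1$.
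\end{proof}

\section{A numerical comparison}\label{sec:num}

The error terms in \eqref{eq:main} have not been quantified, so at conventional levels the guarantee to use is Proposition \ref{prop:valid}. Table \ref{tab:num} compares it with $(\log n)/p$. The latter is a lower bound on the critical value under arbitrary dependence, because the harmonic mean is at most the Simes statistic, whose sharp multiplier is $\sum_{k\le n}1/k$ \citep{H83}. The gain applies, for instance, to the correlation tests of Example \ref{ex:corr} at every sample size.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\hline
&\multicolumn{2}{c}{$p=0.05$}&\multicolumn{2}{c}{$p=0.01$}\\
&$n=10^3$&$n=10^6$&$n=10^3$&$n=10^6$\\
\hline
Sufficient in $\ND$&67.5&74.4&295.4&302.3\\
Lower bound under arbitrary dependence&138.1&276.3&690.7&1381.5\\
\hline
\end{tabular}
\caption{Critical values of $S$ for equal weights. The rows show $\log n+2\sqrt2/p+\log(e/p)$ and $(\log n)/p$.}
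\label{tab:num}
\end{table}

\section{Conclusion}\label{sec:conc}

Pairwise negative dependence is enough to make the harmonic mean p-value anti-conservative at every level (Theorem \ref{th:sub}). It is also enough to fix the critical value of $S$ at $H+(1+o(1))/p$, uniformly in the number of p-values and in the weights (Lemma \ref{lem:trunc} and Theorem \ref{th:ND}). The worst-case term after $\log n+1/p$ is given by \eqref{eq:main}. For large $n$, it is of larger order under either pairwise assumption than under independence, while independence of triples recovers the independent critical value up to a constant (Corollary \ref{cor:main}).

Two questions are left open. We have not determined $t_{\PI}(n,p)$ or $t_{\ND}(n,p)$ exactly at a fixed level. Also, the bound \eqref{eq:NDupper} holds under NUOD, but our least favourable vectors are only shown to satisfy \eqref{eq:ND}, so the sharp second-order term under NUOD may be smaller.

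\end{document}
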